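\documentclass{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Hest}{\widehat{\mathrm{H}}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Bias of Zeroth Order Hessian Estimators over Riemannian Manifolds: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
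\maketitle

\begin{abstract}
We revisit Wang's $O(\gamma\delta^2)$ bias bound for a stochastic zeroth-order Hessian estimator on a complete analytic Riemannian manifold. We compute the bias exactly, using only the divergence theorem and a one-variable Taylor expansion in a single tangent space. On flat manifolds this gives Wang's theorem as stated, with equality. On curved manifolds it gives the same formula with the covariant derivatives symmetrized. The change cannot be avoided: we show that the theorem as stated is false on every manifold that is not flat, and we give a quadratic counterexample on the round sphere.
\end{abstract}

\section{Introduction}

When a function can only be evaluated, its Hessian has to be estimated from finite differences, and one wants to know how the error depends on the step size and on the geometry. Let $(\M,g)$ be a complete analytic Riemannian manifold of dimension $n$, let $f:\M\to\R$ be analytic, and fix $p\in\M$. \citet{wang} proposed the estimator
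\begin{align}
\Hest f(p;v,w;\delta)=\frac{n^2}{\delta^2}\,f(\Exp_p(\delta v+\delta w))\,v\otimes w, \label{eq:est}
\end{align}
with $v,w$ independent and uniform on the unit sphere $\Sph_p\subset T_p\M$. We write its bias as
\begin{align*}
B_\delta=\E\big[\Hest f(p;v,w;\delta)\big]-\Hess f(p).
\end{align*}

The main result of that paper, its Theorem 1, bounds $\|B_\delta\|$ for $\delta\le\mathrm{inj}(p)/2$ by a combination of three series. Two of them cancel (Proposition \ref{prop:W} below), so the assertion is
\begin{align}
\|B_\delta\|\le W_\delta:=\sup_{u\in\Sph_p}\Bigg|\E\sum_{j\ge1}\frac{1}{(2j)!}\nabla^{2j+2}f(p)(u,u,z,\dots,z)\Bigg|, \label{eq:wang}
\end{align}
where $z$ is the sum of two independent uniform points of the ball of radius $\delta$ in $T_p\M$. We prove that
\begin{align}
\|B_\delta\|=\sup_{u\in\Sph_p}\Bigg|\E\sum_{j\ge1}\frac{1}{(2j)!}S_{2j+2}(u,u,z,\dots,z)\Bigg|, \label{eq:main}
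\end{align}
where $S_k$ is the symmetrization of $\nabla^kf(p)$. This compares with the original in three ways.
\begin{enumerate}
\item The proof is shorter. It consists of Lemmas \ref{lem:mean} and \ref{lem:even}, of a few lines each. It needs no smoothing of $f$ at points other than $p$, no double exponential map, and no rearrangement of double series.
\item The conclusion is an equality, with no condition on the injectivity radius. It yields the rate $O(\gamma\delta^2)$ with the exact leading constant, expressed through $f$ and the Levi-Civita connection.
\item The statement differs when $\M$ is curved. \emph{We do not prove \eqref{eq:wang} on curved manifolds, because it is false there.} At every point of nonzero curvature it fails for some analytic $f$ and all small $\delta$ (Proposition \ref{prop:fail}). On flat manifolds the two right-hand sides coincide. Our argument therefore proves the original theorem on every manifold on which it is true.
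\end{enumerate}

\subsection*{Related Works}

The use of the divergence theorem to turn a spherical gradient estimator into a ball average is known from \citet{flaxman}. Applying it twice to obtain a Hessian is the computation in \citet[Lemma 1]{wang}; see also \citet{suggala}. Our Lemma \ref{lem:mean} is this computation. Following it with a Taylor expansion is also familiar in $\R^n$; see \citet[Corollary 1]{wang} and, for gradients, \citet[Appendix D]{zhang}. \citet[Theorem 4]{fengwang} refined the Euclidean Hessian bound by contracting the fourth derivative to a matrix.

On manifolds, \citet{li} studied Hessian estimators based on Gaussian sampling. Pulling the objective back to a tangent space is a standard device, used for zeroth-order methods by, for example, \citet{he}. The relation \eqref{eq:sym} between derivatives of the pullback and covariant derivatives is classical; \citet{gutman} study such derivatives for general retractions.

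The only earlier argument for \eqref{eq:wang} that we know of is the original one. It follows \citet{whl} in expanding the smoothing of \citet{greenewu} by means of the double exponential map of \citet{gavrilov}. None of our tools is new. Our contribution is to show that the Euclidean argument, carried out in $T_p\M$, settles the Riemannian problem to all orders, and that the longer route computes a different quantity.

\section{Preliminaries and Conventions}

The following notation is fixed for the whole paper.
\begin{itemize}
\item $\M$ is connected and complete. Unless stated otherwise, $g$ and $f$ are analytic. Geodesics and parallel fields solve analytic differential equations, so they depend analytically on their data. In particular, $\varphi=f\circ\Exp_p$ is analytic on all of $T_p\M$.

\item $D^k$, $\partial_u$ and $\Delta_0$ denote the total derivative, directional derivative and Laplacian in the Euclidean space $T_p\M$, whose unit ball is $\Ball_p$. In the argument of a multilinear form, $x^k$ means $x$ repeated $k$ times. The norm of a form is its largest absolute value on unit vectors. For a symmetric bilinear form $A$ this is $\sup_{u\in\Sph_p}|A(u,u)|$.

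\item \textbf{(Random variables)} Let $v,w,t,s$ be independent, with $v,w$ uniform on $\Sph_p$ and with $t,s$ of density $n|t|^{n-1}/(2\delta^n)$ on $[-\delta,\delta]$. By polar coordinates, $a=tv$ and $b=sw$ are independent and uniform in $\delta\Ball_p$. Put $z=a+b$. Then $z$ and $-z$ have the same law, and $\|z\|\le2\delta$. From $\E t^2=\frac{n\delta^2}{n+2}$ and $\E[v\otimes v]=I/n$ we get, for any bilinear form $A$,
\begin{align}
\tfrac12\,\E A(z,z)=\frac{n\delta^2}{n+2}\,\E A(v,v)=\frac{\delta^2}{n+2}\tr A. \label{eq:moment}
\end{align}

\item \textbf{(Covariant derivatives)} In $\nabla^kf$, the latest differentiation occupies the first slot. The form $S_k$ is the average of $\nabla^kf(p)$ over all orderings of its arguments. A geodesic has parallel velocity, so differentiating $r\mapsto f(\Exp_p(rx))$ gives $D^k\varphi(0)(x^k)=\nabla^kf(p)(x^k)$. A symmetric form is determined by its diagonal, and hence
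\begin{align}
D^k\varphi(0)=S_k,\qquad\text{in particular}\qquad D^2\varphi(0)=\Hess f(p). \label{eq:sym}
\end{align}

\item \textbf{(Uniformity)} A quadratic form in $u$ is determined linearly by its values at finitely many fixed vectors. For such expressions, convergence statements and error estimates proved for each $u$ hold uniformly on $\Sph_p$.
\end{itemize}

\section{Zeroth Order Hessian Estimation}

The estimator \eqref{eq:est} sees $f$ only through $\varphi$. We first write its mean as an average of Euclidean Hessians of $\varphi$, and then expand that average.

\begin{lemma}\label{lem:mean}
If $\varphi$ is $C^2$, then $\E\big[\Hest f(p;v,w;\delta)\big]=\E\,D^2\varphi(z)$ for every $\delta>0$.
\end{lemma}

\begin{proof}
The ratio of surface area to volume for $\delta\Ball_p$ is $n/\delta$. For a $C^1$ function $h$ and a vector $u$, the divergence theorem for the field $hu$ therefore reads
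$\frac n\delta\,\E[h(\delta v)\langle v,u\rangle]=\E\,\partial_uh(a)$.
Apply this in $v$ with $w$ fixed, and then in $w$ with $a$ fixed:
\begin{equation*}
\frac{n^2}{\delta^2}\,\E\big[\varphi(\delta v+\delta w)\langle v,u\rangle\langle w,u'\rangle\big]
=\frac n\delta\,\E\big[\partial_u\varphi(a+\delta w)\langle w,u'\rangle\big]
=\E\,\partial_{u'}\partial_u\varphi(a+b). \qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:even}
Let $h$ be analytic on $T_p\M$. Then
\begin{align}
\E\,h(z)-h(0)=\E\sum_{j\ge1}\frac{1}{(2j)!}D^{2j}h(0)(z^{2j}) \label{eq:even}
\end{align}
whenever the series converges almost surely, which it does for all small $\delta$. As $\delta\to0$, both sides equal $\frac12\E\,D^2h(0)(z^2)+O(\delta^4)$.
\end{lemma}

\begin{proof}
Put $\psi(r)=\frac12\big(h(rz)+h(-rz)\big)-h(0)$. By the symmetry of $z$, the left side is $\E\,\psi(1)$. For fixed $z$, the function $\psi$ is analytic on $\R$, and the series in \eqref{eq:even} is its Maclaurin series at $r=1$. If the Maclaurin series converges there, it equals $\psi$ on $(-1,1)$ by the identity theorem, and at $r=1$ by Abel's theorem. The remaining claims follow from $\|z\|\le2\delta$, since the Taylor series of $h$ converges near $0$ and $\psi(1)=\frac12D^2h(0)(z^2)+O(\|z\|^4)$.
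\end{proof}

The two lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Let $(\M,g)$ be a complete analytic Riemannian manifold of dimension $n$, let $p\in\M$, and let $f:\M\to\R$ be analytic. The bias $B_\delta$ of \eqref{eq:est} is symmetric and has the following properties.
\begin{enumerate}
\item[(a)] For every $u\in\Sph_p$,
\begin{align*}
B_\delta(u,u)=\E\sum_{j\ge1}\frac{1}{(2j)!}S_{2j+2}(u^2,z^{2j})
\end{align*}
at each $\delta>0$ for which the series converges almost surely. Thus \eqref{eq:main} holds whenever its right side is defined, and in particular for all small $\delta$.
\item[(b)] As $\delta\to0$,
\begin{align*}
\|B_\delta\|=\frac{\delta^2}{2}\sup_{u\in\Sph_p}\left|\E\left[\frac{n}{n+2}\big(S_4(u^2,v^2)+S_4(u^2,w^2)\big)\right]\right|+O(\delta^4).
\end{align*}
\item[(c)] For every $\delta>0$, even if $g$ is only smooth and $f$ is only $C^4$,
\begin{align*}
\|B_\delta\|\le\frac{n\delta^2}{n+2}\,\max_{\|x\|\le2\delta}\|D^4\varphi(x)\|.
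\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:mean} and \eqref{eq:sym}, $B_\delta=\E\,D^2\varphi(z)-D^2\varphi(0)$. This is symmetric, and with $h=\partial_u^2\varphi$ we have
\begin{align}
B_\delta(u,u)=\E\,h(z)-h(0). \label{eq:bias}
\end{align}
By \eqref{eq:sym}, $D^kh(0)(z^k)=S_{k+2}(u^2,z^k)$. Lemma \ref{lem:even} now gives (a) and, together with \eqref{eq:moment}, also (b). Since $\E z=0$, Taylor's theorem bounds \eqref{eq:bias} in absolute value by $\frac12\E\|z\|^2\max_{\|x\|\le2\delta}\|D^2h(x)\|$. With \eqref{eq:moment} this gives (c).
\end{proof}

\begin{remark}
Convergence of the series is also needed for \eqref{eq:wang} to have a meaning, and it does not follow from $\delta\le\mathrm{inj}(p)/2$. For $f(x)=1/(1+x^2)$ on $\R$, with $p=0$ and $\delta>1/2$, the series in \eqref{eq:wang} and \eqref{eq:main} diverge with positive probability. Part (c) covers such step sizes as well.
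\end{remark}

The proof of the bias formula is now complete. The rest of the paper compares it with the original statement.

\subsection{The Original Bound}

In \citet[proof of Lemma 2 and Section 3.1]{wang}, the symbol $\nabla_x^i\nabla_y^jf(p)$ is computed as follows. Let $\sigma(\tau)=\Exp_p(\tau x)$, and let $y(\tau)$ be the parallel field along $\sigma$ with $y(0)=y$. Then
\begin{align}
\nabla_x^i\nabla_y^jf(p)=\frac{d^i}{d\tau^i}\Big|_{\tau=0}\nabla^jf(\sigma(\tau))\big(y(\tau)^j\big)=\nabla^{i+j}f(p)(x^i,y^j). \label{eq:order}
\end{align}
The second equality holds because $\sigma'$ and $y$ are parallel. The operator $t\nabla_v+s\nabla_w$ of that paper stands for $\nabla_z$, and its weighted integrals over $t$ and $s$ are our expectations.

For $u\in\Sph_p$, let $k(x)=\Hess f(\Exp_px)(u_x,u_x)$, where $u_x$ is the parallel transport of $u$ along $r\mapsto\Exp_p(rx)$, $0\le r\le1$. Put $\vartheta(t,s)=k(tv+sw)$. Theorem 1 of \citet{wang} states that
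\begin{align}
\|B_\delta\|\le\sup_{u\in\Sph_p}\big|\E\,T_1+\E[T_2-T_3]\big|, \label{eq:printed}
\end{align}
where, with the double series summed by total degree,
\begin{gather*}
T_1=\sum_{i+j\ge1}\frac{t^{2i}s^{2j}}{(2i)!\,(2j)!}\,\partial_1^{2i}\partial_2^{2j}\vartheta(0,0),\\
T_2=\sum_{j\ge1}\frac{\nabla_u^2\nabla_z^{2j}f(p)}{(2j)!},\qquad
T_3=\sum_{j\ge1}\frac{\nabla_z^{2j}\nabla_u^2f(p)}{(2j)!}.
\end{gather*}
Lemma \ref{lem:even} also identifies this right-hand side. Let $\widetilde f^\delta(q)=\E f(\Exp_qz')$ be the Greene--Wu smoothing of $f$, where $z'$ is the counterpart of $z$ in $T_q\M$.

\begin{proposition}\label{prop:W}
The series $T_1,T_2,T_3$ converge for all small $\delta$. Whenever they converge almost surely, the right side of \eqref{eq:printed} equals $W_\delta$, and
\begin{align*}
W_\delta=\big\|\Hess\widetilde f^\delta(p)-\Hess f(p)\big\|.
\end{align*}
Moreover, as $\delta\to0$,
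\begin{align}
W_\delta=\frac{n\delta^2}{n+2}\sup_{u\in\Sph_p}\big|\E\,\nabla^4f(p)(u^2,v^2)\big|+O(\delta^4). \label{eq:Wlead}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{eq:order}, $T_3$ is the series \eqref{eq:even} for $h=k$. Its $j$-th term is thus the part of degree $2j$ of the Taylor series of $\vartheta$. Averaging $T_3$ over $s\mapsto\pm s$ gives $T_1$, so $\E\,T_1=\E\,T_3$. What remains is $\sup_u|\E\,T_2|=W_\delta$.

Next let $\sigma(\tau)=\Exp_p(\tau u)$ and $G(\tau,x)=f(\Exp_{\sigma(\tau)}x(\tau))$, with $x(\tau)$ parallel along $\sigma$ and $x(0)=x$. Parallel transport is an isometry, so $\widetilde f^\delta(\sigma(\tau))=\E\,G(\tau,z)$. Also $f(\sigma(\tau))=G(\tau,0)$. With $h(x)=\partial_\tau^2G(0,x)$ this gives
\begin{align*}
\Hess\widetilde f^\delta(p)(u,u)-\Hess f(p)(u,u)=\E\,h(z)-h(0).
\end{align*}
By \eqref{eq:order}, $T_2$ is the series \eqref{eq:even} for this $h$. Lemma \ref{lem:even} and \eqref{eq:moment} give the remaining claims.
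\end{proof}

\begin{remark}
The original bound is thus exact for the smoothing error. The gap lies in Lemma 1 of \citet{wang}, which identifies the mean of \eqref{eq:est} with $\Hess\widetilde f^\delta(p)$. The computation there differentiates $\E f(\Exp_p(\tau u+z))$ twice in $\tau$, whereas $\Hess\widetilde f^\delta(p)(u,u)$ is the second derivative of $\E\,G(\tau,z)$. These two functions agree at $\tau=0$. In the presence of curvature their second derivatives need not agree.
\end{remark}

\subsection{Example: the $n$-sphere}

Let $\M$ be the unit sphere in $\R^{n+1}$, with $n\ge2$. Fix $p\in\M$ and take
\begin{align*}
f(q)=\langle q,p\rangle^2-c\,\langle q,p\rangle,\qquad c=4+\frac4n.
\end{align*}
We first compute the bias. Since $\langle\Exp_px,p\rangle=\cos\|x\|$,
\begin{align*}
\varphi(x)=1-c+\frac{c-2}{2}\|x\|^2+\frac{8-c}{24}\|x\|^4+O(\|x\|^6).
\end{align*}
One can apply Theorem \ref{thm:main}, but here is a direct computation from \eqref{eq:est}. By orthogonal invariance the mean of the estimator is $\lambda g_p$ for a scalar $\lambda$. Put $\kappa=\langle v,w\rangle$. Then $\|v+w\|^2=2+2\kappa$, the odd moments of $\kappa$ vanish, and $\E\kappa^2=1/n$. Taking traces,
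\begin{align*}
\lambda=\frac{n}{\delta^2}\,\E\big[\varphi(\delta v+\delta w)\,\kappa\big]=c-2+\frac{8-c}{3}\,\delta^2+O(\delta^4).
\end{align*}
As $\Hess f(p)=(c-2)g_p$, we obtain
\begin{align}
\|B_\delta\|=\frac{4(n-1)}{3n}\,\delta^2+O(\delta^4). \label{eq:sphere}
\end{align}

We next compute $W_\delta$. For $u,v\in\Sph_p$, put $\alpha=\langle u,v\rangle$. Along $\sigma(\tau)=p\cos\tau+u\sin\tau$, the parallel transport of $v$ is $v(\tau)=v-\alpha u+\alpha\sigma'(\tau)$. Hence
\begin{align*}
\big\langle\Exp_{\sigma(\tau)}(r\,v(\tau)),p\big\rangle=\cos\tau\cos r-\alpha\sin\tau\sin r.
\end{align*}
Differentiating $f$ twice in $r$ at $0$, and then twice in $\tau$ at $0$, gives
\begin{align*}
\nabla^2f(\sigma(\tau))\big(v(\tau)^2\big)&=2\alpha^2\sin^2\tau-2\cos^2\tau+c\cos\tau,\\
\nabla_u^2\nabla_v^2f(p)&=4\alpha^2+4-c.
\end{align*}
The contribution $4\alpha^2+4$ of the squared coordinate agrees with the formula in \citet[Section 3.1]{wang}, which confirms that the conventions are the same. Since $\E\alpha^2=1/n$, the last line has mean zero for every $u$. So $W_\delta=O(\delta^4)$ by \eqref{eq:Wlead}.

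In view of \eqref{eq:sphere}, the inequality \eqref{eq:printed} fails for all small $\delta$. The leading-order bound in the introduction of \citet{wang} fails too, since its constant $\sup_u\big|\E\big[\frac{n}{n+2}\nabla_u^2(\nabla_v^2+\nabla_w^2)f(p)\big]\big|$ is zero here.

The same happens wherever there is curvature. The proof is in Appendix \ref{app}.

\begin{proposition}\label{prop:fail}
If the curvature tensor of $\M$ is nonzero at $p$, there are an analytic $f:\M\to\R$ and a constant $C>0$ such that $\|B_\delta\|=C\delta^2+O(\delta^4)$ and $W_\delta=O(\delta^4)$.
\end{proposition}

\section{The Euclidean Case}

When $\M$ is Euclidean, or more generally flat, symmetrization has no effect and we recover the original statement.

\begin{corollary}
If $\M$ is flat, then \eqref{eq:printed} holds with equality for every $p$, every analytic $f$, and every $\delta>0$ for which its right side is defined. If $\M$ is not flat, then \eqref{eq:printed} fails for some $p$, some analytic $f$, and all small $\delta$.
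\end{corollary}

\begin{proof}
On a flat manifold $\Exp_p$ is a local isometry, so $\nabla^kf(p)=D^k\varphi(0)=S_k$. The first claim follows from Theorem \ref{thm:main}(a) and Proposition \ref{prop:W}. The second follows from Propositions \ref{prop:W} and \ref{prop:fail}.
\end{proof}

On $\R^n$ we have $\varphi(x)=f(p+x)$. If $f$ is $C^4$ with $\|D^4f\|\le L_4$, then Theorem \ref{thm:main}(c) reads $\|B_\delta\|\le L_4n\delta^2/(n+2)$, which is Corollary 1 of \citet{wang}. The four-point stabilized estimator of that paper has the same mean as \eqref{eq:est}, because the law of $(v,w)$ is unchanged by swapping $v$ and $w$ or changing the sign of either. Our results therefore apply to it as well.

\section{Conclusion}

The mean of the estimator \eqref{eq:est} is an average of Euclidean Hessians of $f\circ\Exp_p$, and one Taylor expansion of this average gives the bias exactly. The rate $O(\gamma\delta^2)$ announced by Wang holds on every complete analytic Riemannian manifold. The original formula for the bound is valid precisely on flat manifolds, and it becomes valid on all of them once the covariant derivatives are symmetrized.

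\appendix

\section{Proof of Proposition \ref{prop:fail}}\label{app}

Fix an orthonormal basis $e_1,\dots,e_n$ of $T_p\M$. Let $R$ be the curvature tensor at $p$, with the sign for which $R(e,x,x,e)$ is the sectional curvature when $e,x$ are orthonormal. We use two classical facts, neither of which is needed elsewhere in the paper.
\begin{itemize}
\item In normal coordinates, $g_{ij}(x)=\delta_{ij}-\frac13R(e_i,x,x,e_j)+O(\|x\|^3)$ \citep[e.g.,][]{gray}.
\item Every connected, second countable real analytic manifold embeds analytically in some $\R^N$ \citep{grauert}.
\end{itemize}
Some $n$ coordinates of such an embedding form a chart at $p$. Polynomials in them are analytic on all of $\M$ and realize every finite jet at $p$. So for any symmetric matrix $A$ and any homogeneous quartic $P$, there is an analytic $f:\M\to\R$ with
\begin{align*}
\varphi(x)=\tfrac12\langle Ax,x\rangle+P(x)+O(\|x\|^5).
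\end{align*}

The first fact gives $g^{ij}=\delta_{ij}+\frac13R(e_i,x,x,e_j)+O(\|x\|^3)$ and $\log\sqrt{\det g}=-\frac16\Ric(x,x)+O(\|x\|^3)$. The Laplace--Beltrami operator is $\Delta=\sum_{i,j}g^{ij}\partial_i\partial_j+\sum_j\beta^j\partial_j$, where
\begin{align*}
\beta^j=\sum_i\Big(\partial_ig^{ij}+g^{ij}\partial_i\log\sqrt{\det g}\Big)=-\tfrac23\Ric(x,e_j)+O(\|x\|^2).
\end{align*}
Therefore
\begin{align*}
(\Delta f)(\Exp_px)&=\tr A+\Delta_0P(x)+Q(x)+O(\|x\|^3),\\
Q(x)&:=\tfrac13\sum_{i,j}A_{ij}R(e_i,x,x,e_j)-\tfrac23\Ric(x,Ax).
\end{align*}

Choose $A$ so that the quadratic form $Q$ is nonzero. If $\Ric\ne0$ at $p$, then $A=I$ gives $Q(x)=-\frac13\Ric(x,x)$. If $\Ric=0$ at $p$, then $A=ee^\top$ gives $Q(x)=\frac13R(e,x,x,e)$. This is nonzero for some $e$, because the sectional curvatures determine $R$.

Next choose $P$ with $\Delta_0P=-Q$. A linear combination of $\|x\|^2Q$ and $\|x\|^4$ will do, since $\Delta_0Q$ is constant and
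\begin{align*}
\Delta_0\big(\|x\|^2Q\big)=(2n+8)Q+\|x\|^2\Delta_0Q,\qquad\Delta_0\|x\|^4=4(n+2)\|x\|^2.
\end{align*}
With these choices, $\Hess(\Delta f)(p)=0$. Contraction commutes with $\nabla$, so
\begin{align*}
n\,\E\,\nabla^4f(p)(u^2,v^2)=\Hess(\Delta f)(p)(u,u)=0,
\end{align*}
and $W_\delta=O(\delta^4)$ by \eqref{eq:Wlead}. On the other hand, \eqref{eq:bias}, Lemma \ref{lem:even} and \eqref{eq:moment} give
\begin{align*}
B_\delta(u,u)=\frac{\delta^2}{n+2}\,\partial_u^2\Delta_0P+O(\delta^4)=-\frac{2\delta^2}{n+2}\,Q(u)+O(\delta^4).
\end{align*}
The proposition follows with $C=\frac{2}{n+2}\max_{u\in\Sph_p}|Q(u)|>0$. \qed

\end{document}
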